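# On the Number of Additional Variables in Convexification Procedures for Nonconvex Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convexification procedure of Bertsekas gives a problem in $n$ variables a locally convex structure at the price of $n$ additional variables. We ask how many are needed if one smooth term, which neither creates local minima nor makes them degenerate, is to produce a positive-definite Hessian at every point of a compact set $K$. Suppose that the original Hessian has at most $\nu$ nonpositive eigenvalues on $K$. We show that $\nu+d$ variables suffice when $K$ is a Lipschitz family with $d$ parameters, and that $\nu+1$ suffice when $K$ is convex and the Hessian is nonsingular on $K$. Both bounds are independent of $n$, and both are attained. If the term must be separable, all $n$ variables can be necessary, even for a problem with one linear constraint which a nonseparable term convexifies with one variable.

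**Key Words.** Convexification procedures, primal–dual methods, separable problems, proximal terms, convex integration, closed timelike curves.

## 1. Introduction

We deal with the problem

$$\text{minimize } f(x),\qquad \text{subject to } h(x)=0, \tag{1}$$

where $f:R^n\to R$ and $h:R^n\to R^m$ are twice continuously differentiable. Call a local minimum $x^*$ with multiplier $\lambda^*$ *nondegenerate* if the constraint gradients at $x^*$ are linearly independent and the matrix

$$\nabla^2f(x^*)+\sum_{i=1}^m\lambda_i^*\nabla^2h_i(x^*) \tag{2}$$

is positive definite on their orthogonal complement. Local duality theory asks for more, namely that (2) be positive definite on all of $R^n$. Bertsekas (Ref. 1) obtains this by passing to the problem

$$\text{minimize } f(x)+(1/2c)|y-x|^2,\qquad \text{subject to } h(x)=0,\ y\in R^n. \tag{3}$$

For small $c>0$, the minimization in $x$ can be carried out by a primal–dual method, and it decomposes if (1) is separable. What remains is an unconstrained problem in the $n$ additional variables $y$.

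*How many of these variables are really needed?* At one known solution, the answer is the number of nonpositive eigenvalues of (2), which is at most $m$. A procedure, however, must be fixed before the solution is known. One therefore wants a single term that works on a whole set $K$. This may be a region containing the solution, or the set traced by the solutions as the data vary, as in the local conjugate functions of Ref. 1. The directions of negative curvature then turn from point to point, and counting eigenvalues no longer settles the matter.

We replace the proximal term in (3) by a general term $\psi(x,y)$, $y\in R^k$, which for each $x$ has a unique and nondegenerate local minimum in $y$, with value zero. Let $\nu$ be the largest number of nonpositive eigenvalues that occurs on $K$. Our main result states that, for $k>\nu$, a convexifying term exists as soon as $k$ vectors can be chosen continuously on $K$ with the Hessian positive definite on their orthogonal complement. These vectors need not be gradients. This gives the sharp bound $\nu+d$ for Lipschitz families with $d$ parameters, and the sharp bound $\nu+1$ for nonsingular Hessians on convex sets.

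Separable terms behave quite differently. Through any point there are $n-k$ coordinate lines along which such a term adds no curvature at all. It follows that the $n$ variables in (3) cannot in general be reduced without giving up separability.

The other classical convexification, by the penalty $|h(x)|^2$, rests on Debreu's lemma (Ref. 2). It uses no additional variables, but it is tied to the particular constraints and is not separable. Later work on nonconvex decomposition has simplified the levels of iteration and combined the two devices (Refs. 3–5). Proximal terms in only some of the variables have been studied for convex problems (Ref. 6). When the nonconvexity is confined to a fixed subspace, as for quadratic functions, it is well known that a few linear forms capture it (Refs. 7, 8). We know of no earlier treatment of the least number of additional variables when the subspace varies, or under the requirement of separability.

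The tools come from outside optimization. The upper bounds use Gromov's convex integration (Refs. 9, 10). The case of one variable uses the theorem on time functions of Hawking and of Bernal and Sánchez (Refs. 11, 12). Related geometric questions concern functions with Lorentzian Hessians (Ref. 13) and the nonexistence of spacelike foliations (Ref. 14). The rank count in the separable case is in the spirit of Abelson's bounds on information transfer (Ref. 15).

Vectors are columns, $|\cdot|$ is the Euclidean norm, and $e_1,\dots,e_n$ are the coordinate vectors. Primes are reserved for transposition, and dots denote derivatives of functions of one variable. For $T:R^n\to R^k$, the $n\times k$ matrix $\nabla T$ has the gradients of the components of $T$ as its columns.

## 2. Bounds on the Number of Variables

The following assumption is in force throughout.

**Assumption 2.1.** The set $K\subset R^n$ is nonempty and compact, and $L(x)$ is a symmetric $n\times n$ matrix depending continuously on $x$ in a neighborhood of $K$. We write $\nu$ for the maximum over $K$ of the number of nonpositive eigenvalues of $L(x)$.

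The principal case is $L=\nabla^2f$. This is the matrix (2) for every problem

$$\text{minimize } f(x)-u'x,\qquad \text{subject to } Ax=b. \tag{4}$$

Each point of $K$ is a nondegenerate local minimum of some problem (4) with at most $\nu$ constraints. For nonlinear constraints, one may take $L$ to be the matrix (2) on any compact family of solutions whose multipliers depend continuously on $x$.

**Definition 2.1.** A twice continuously differentiable function $\psi:R^n\times R^k\to[0,\infty)$ is an *admissible term with $k$ variables* if, for each $x$, the function $\psi(x,\cdot)$ has exactly one local minimum $T(x)$, and

$$\psi[x,T(x)]=0,\qquad \nabla^2_{yy}\psi[x,T(x)]\ \text{is positive definite}.$$

The term *convexifies $L$ on $K$* if $L(x)+\nabla^2_{xx}\psi[x,T(x)]$ is positive definite for all $x\in K$. It is *separable* if $\psi(x,y)=\sum_{i=1}^n\psi_i(x_i,y)$ with twice continuously differentiable $\psi_i$.

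Admissibility expresses the sense in which (3) is equivalent to (1). Whatever the constraints on $x$, the local minima of $f+\psi$ are the pairs $[x^*,T(x^*)]$ with $x^*$ a local minimum of $f$, and nondegeneracy is preserved.

Let $\kappa$ be the least number of variables of an admissible term that convexifies $L$ on $K$. By (3), $\kappa\le n$. To describe $\kappa$, we use the following condition on an $n\times k$ matrix $B$:

$$z'L(x)z>0,\qquad \forall z\ne0,\quad B'z=0. \tag{5}$$

Our first proposition shows that it suffices to consider the terms

$$\psi(x,y)=(1/2c)|y-T(x)|^2, \tag{6}$$

and that the basic iteration of Ref. 1 carries over to them. The propositions are proved in the next section.

**Proposition 2.1.** (i) An admissible term with $k$ variables convexifying $L$ on $K$ exists iff there is a continuously differentiable map $T$ from a neighborhood of $K$ to $R^k$ such that $B=\nabla T(x)$ satisfies (5) for all $x\in K$. In that case, one can use (6) with a polynomial map and any sufficiently small $c>0$.

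(ii) Let $x^*$ be a nondegenerate local minimum of (1), let $T$ be twice continuously differentiable, and let $c>0$. For $y$ near $y^*=T(x^*)$, let $x(y)$ be the local minimum near $x^*$ of $f(x)+(1/2c)|y-T(x)|^2$ subject to $h(x)=0$, and let $\varphi_c(y)$ be its value. Then

$$\nabla\varphi_c(y)=(1/c)\{y-T[x(y)]\},\qquad \nabla^2\varphi_c(y^*)=(cI+Q)^{-1},$$

where $Q=\nabla T(x^*)'Z(Z'L^*Z)^{-1}Z'\nabla T(x^*)$. Here $L^*$ is the matrix (2), and the columns of $Z$ are a basis of the null space of $\nabla h(x^*)'$. The iteration $y\mapsto T[x(y)]$ converges at least linearly to $y^*$ from all sufficiently close starting points.

Now let $\kappa_0$ be the least $k$ for which some *continuous* map $B:K\to R^{n\times k}$ satisfies (5) at every point of $K$. Clearly $\nu\le\kappa_0\le\kappa$. The columns of $B$ are not required to be gradients, so one might expect $\kappa_0$ to be much smaller than $\kappa$. In fact, the requirement costs at most one variable.

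**Proposition 2.2.** There holds

$$\kappa_0\le\kappa\le\max\{\kappa_0,\nu+1\}.$$

Thus $\kappa=\kappa_0$ if $\kappa_0>\nu$, and $\kappa$ is $\nu$ or $\nu+1$ if $\kappa_0=\nu$.

**Proposition 2.3.** (i) If $K$ is contained in the union of finitely many Lipschitz images of $[0,1]^d$, $d\ge1$, then $\kappa\le\nu+d$.

(ii) If $K$ is convex and $L$ is nonsingular on $K$, then $\kappa\le\nu+1$.

(iii) Under the hypotheses of (ii), let $\nu=1$ and $n\ge2$, and let $L$ be infinitely differentiable. Then $\kappa=1$ iff, for some $\epsilon>0$, the $\epsilon$-neighborhood of $K$ contains no continuously differentiable periodic curve $\gamma$ with

$$\dot\gamma(t)'L[\gamma(t)]\dot\gamma(t)<\epsilon|\dot\gamma(t)|^2,\qquad \forall t. \tag{7}$$

We show in Section 4 that the bounds in (i) and (ii) are attained by Hessians, for all $\nu\ge1$ and $d\ge1$. We also show that nonsingularity cannot be omitted from (ii): on a ball, a Hessian with $\nu=1$ may need $\lfloor n/2\rfloor$ variables.

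For separable terms, no bound of the kind given in Proposition 2.2 holds.

**Proposition 2.4.** Let $\psi$ be a separable admissible term with $k$ variables, and let $a\in R^n$. For at least $n-k$ indices $j$, the map $T$ is constant on the line $\{a+te_j\mid t\in R\}$, and the $j$th diagonal entry of $\nabla^2_{xx}\psi[x,T(x)]$ vanishes on this line.

In particular, suppose that for every $j$ this line contains a point $x\in K$ with $L_{jj}(x)\le0$. Then every separable admissible term convexifying $L$ on $K$ has at least $n$ variables.

**Corollary 2.1.** Let $f(x)=\sum_if_i(x_i)$, where each $\ddot f_i$ is positive at some point and zero at another. Let $A$ be an $m\times n$ matrix of rank $m$ with no zero column. There is a set $K$ of $n$ points, each a nondegenerate local minimum of (4) for some $u$ and $b$, such that the least number of variables of a separable admissible term convexifying $\nabla^2f$ on $K$ is $n$. Without separability, $m$ variables suffice.

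In this sense the procedure (3) is optimal among those that preserve separability.

As in Ref. 1, the convexity obtained is local: it holds near the points $[x,T(x)]$, $x\in K$. The maps produced by Proposition 2.2 may oscillate rapidly, and we give no estimate of the region of convergence in Proposition 2.1(ii). When $\kappa_0=\nu\ge1$, we give a criterion for deciding between $\nu$ and $\nu+1$ only in the case of Proposition 2.3(iii).

## 3. Proofs of the Propositions

By Debreu's lemma (Ref. 2), condition (5) holds iff $L(x)+(1/c)BB'$ is positive definite for all sufficiently small $c>0$. Hence (5) is an open condition on $(x,B)$. If a continuous $B(x)$ satisfies it on $K$, then by compactness one value of $c$ serves for all $x\in K$.

**Lemma 3.1.** If $\psi$ is admissible, then $T$ is continuously differentiable, and at $[x,T(x)]$ we have

$$\nabla^2_{xx}\psi=\nabla T\,\nabla^2_{yy}\psi\,\nabla T'. \tag{8}$$

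**Proof.** The implicit function theorem, applied to $\nabla_y\psi=0$, gives a continuously differentiable branch of nondegenerate local minima through $[x,T(x)]$. By uniqueness, this branch is $T$.

Differentiating $\psi[x,T(x)]=0$ gives $\nabla_x\psi[x,T(x)]=0$. Differentiating this identity and the identity $\nabla_y\psi[x,T(x)]=0$, we obtain

$$\nabla^2_{xx}\psi+\nabla^2_{xy}\psi\,\nabla T'=0,\qquad \nabla^2_{xy}\psi+\nabla T\,\nabla^2_{yy}\psi=0,$$

where $\nabla^2_{xy}\psi$ is $n\times k$. Eliminating $\nabla^2_{xy}\psi$ yields (8). □

**Proof of Proposition 2.1.** (i) If $\psi$ convexifies $L$, then $\nabla T$ satisfies (5) by (8).

Conversely, let $\nabla T$ satisfy (5) on $K$, and choose $c$ so that $L+(1/c)\nabla T\nabla T'$ is positive definite on $K$. This remains true if $T$ is replaced by a polynomial map whose gradient is close enough on $K$, and also if $c$ is then decreased. The term (6) is admissible, and its Hessian in $x$ at $y=T(x)$ is $(1/c)\nabla T\nabla T'$.

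(ii) Put $G=\nabla T(x^*)$. For $y=y^*$, the point $x^*$ is a nondegenerate local minimum of the subproblem, with multiplier $\lambda^*$ and Lagrangian Hessian $L^*+GG'/c$. The implicit function theorem gives a continuously differentiable $x(y)$, and the formula for $\nabla\varphi_c$ follows from the first-order conditions.

Differentiating those conditions at $y^*$ shows that the Jacobian of $T[x(y)]$ there is

$$(1/c)\,G'Z\,(Z'L^*Z+Z'GG'Z/c)^{-1}Z'G=Q(cI+Q)^{-1},$$

by the matrix inversion lemma. This gives the formula for $\nabla^2\varphi_c(y^*)$. Since $Q$ is positive semidefinite, the Jacobian is symmetric with eigenvalues in $[0,1)$. Thus the iteration is a contraction near $y^*$. □

**Proof of Proposition 2.2.** Let $k=\max\{\kappa_0,\nu+1\}$. Adding zero columns if necessary, we have a continuous $B:K\to R^{n\times k}$ satisfying (5). Extend it continuously to $R^n$. There is an open set $U\supset K$ on which $B$ still satisfies (5) and $L$ still has at most $\nu$ nonpositive eigenvalues.

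The set

$$\mathcal R=\{(x,B)\in U\times R^{n\times k}\mid (5)\text{ holds}\}$$

is open. Since $k>\nu$, it is ample by Proposition 5.1 of the Appendix. Gromov's theorem, stated there, yields a continuously differentiable $T:U\to R^k$ whose gradient satisfies (5). By Proposition 2.1(i), $\kappa\le k$. □

**Proof of Proposition 2.3.** (i) We may assume $\nu<n$. By Proposition 2.2, it suffices to show that $\kappa_0\le k$ for $k=\nu+d$.

Let $3\epsilon>0$ be the minimum over $K$ of the $(\nu+1)$th smallest eigenvalue of $L$. Choose a symmetric matrix $\tilde L$ with polynomial entries such that the eigenvalues of $L-\tilde L$ lie in $[0,\epsilon]$ on $K$. Then $\tilde L$ has at most $\nu$ eigenvalues below $2\epsilon$ on $K$. Let $\Pi(x)$ be the positive part of $\epsilon I-\tilde L(x)$. It depends continuously on $x$, and

$$\Pi(x)z=0\quad\text{implies}\quad z'L(x)z\ge z'\tilde L(x)z\ge\epsilon|z|^2. \tag{9}$$

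Let $E$ be the set of unit vectors lying in the range of $\Pi(x)$ for some $x\in K$. Given $\bar x\in K$, choose $\tau\in(\epsilon,2\epsilon)$ that is not an eigenvalue of $\tilde L(\bar x)$. Near $\bar x$, the eigenvectors of $\tilde L(x)$ with eigenvalues below $\tau$ span a subspace of constant dimension at most $\nu$. This subspace has a smooth orthonormal basis and contains the range of $\Pi(x)$. By compactness and the hypothesis on $K$, the set $E$ can therefore be covered by $O(\delta^{1-\nu-d})$ balls of radius $\delta$ centered at unit vectors.

Draw $C$ uniformly from the unit ball of $R^{n\times k}$. For a unit vector $z$, the probability that $|C'z|\le\delta$ is $O(\delta^k)$, uniformly in $z$. Hence the event that $C'$ annihilates some vector of $E$ is contained in an event of probability $O(\delta)$. Taking $\delta$ small, we find a matrix $C$ for which this does not happen.

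Put $B(x)=\Pi(x)C$. If $B(x)'z=0$, then $\Pi(x)z=0$, and (9) gives (5).

(ii) Since $K$ is connected and $L$ is nonsingular, the eigenvectors with negative eigenvalues span a subspace of dimension $\nu$ that depends continuously on $x\in K$. A vector bundle over a compact convex set is trivial, so these subspaces have a continuous basis $B(x)$. This basis satisfies (5). Thus $\kappa_0=\nu$, and Proposition 2.2 applies.

(iii) Let $\kappa=1$, and let $T$ be as in Proposition 2.1(i). For some $c$ and all small $\epsilon$, the matrix $L-\epsilon I+(1/c)\nabla T\nabla T'$ is positive definite on the $\epsilon$-neighborhood of $K$. On a periodic curve there, $T$ attains a maximum. At that point $\nabla T'\dot\gamma=0$, so (7) fails.

For the converse, we use the following theorem (Refs. 11, 12). Suppose that a time-oriented Lorentzian manifold admits a second Lorentzian metric with strictly wider light cones and no closed timelike curves. Then it carries a smooth function whose gradient, taken with respect to the original metric, is everywhere timelike.

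Decreasing $\epsilon$ preserves the hypothesis. We may thus assume that $L$ and $L-\epsilon I$ are both Lorentzian on the open $\epsilon$-neighborhood $U$ of $K$. They are time-orientable because $U$ is convex. The metric $L-\epsilon I$ has strictly wider cones than $L$. It has no closed timelike curve, since such a curve could be smoothed to satisfy (7).

Let $T$ be the function supplied by the theorem. The null space of $\nabla T(x)'$ is the $L(x)$-orthogonal complement of a timelike vector, so $L(x)$ is positive definite on it. Hence $\kappa=1$. □

**Proof of Proposition 2.4.** By separability, the matrix (8) is diagonal. Its $i$th diagonal entry is $D_i[x_i,T(x)]$, where $D_i=\partial^2\psi_i/\partial x_i^2$. Since $\nabla^2_{yy}\psi$ is positive definite, this entry is positive iff $\partial T/\partial x_i\ne0$, and it is zero otherwise. Let $S(x)$ be the set of indices with positive entries. The right side of (8) has rank at most $k$, so

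$$S(x)\ \text{has at most } k \text{ elements},\qquad \forall x\in R^n. \tag{10}$$

Let $J$ be the set of indices $j$ for which $T$ is not constant on the line $\{a+te_j\}$. We shall find a single point $x$ with $J\subset S(x)$. Define the open sets

$$Y_j=\{y\mid \nabla_y\psi_j(\cdot,y)\text{ is not constant on }R\},\qquad Y=\bigcap_{j\in J}Y_j.$$

We first show that $T(a)\in Y$. Suppose that $T(a)\notin Y_j$. Then $T(a)$ is a stationary point of $\psi(a+te_j,\cdot)$ for every $t$. The set of $t$ with $T(a+te_j)=T(a)$ contains $0$ and is closed. It is also open, by the local uniqueness in the implicit function theorem. Hence it is all of $R$, and $j\notin J$.

Among all $x$ with $T(x)\in Y$, choose one for which $S(x)$ has the most elements, and put $y=T(x)$. Suppose that some $j\in J$ is not in $S(x)$. Consider the closed set

$$I_j=\{t\mid T(x+te_j)=y\},$$

which contains $0$. Let $t\in I_j$ and $i\in S(x)$. Since $i\ne j$, the $i$th diagonal entry of (8) at $x+te_j$ is still $D_i(x_i,y)>0$. For $s$ near $t$, continuity therefore gives

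$$S(x+se_j)\supset S(x),\qquad T(x+se_j)\in Y.$$

By the choice of $x$, we have $S(x+se_j)=S(x)$. Thus $\partial T/\partial x_j$ vanishes at $x+se_j$ for all $s$ near $t$. It follows that $I_j$ is open, so $I_j=R$. But then

$$\nabla_y\psi_j(x_j+t,y)=-\sum_{i\ne j}\nabla_y\psi_i(x_i,y),\qquad \forall t\in R,$$

which contradicts $y\in Y_j$.

Hence $J\subset S(x)$, and by (10) the set $J$ has at most $k$ elements. For $j\notin J$, the map $T$ is constant on the line $\{a+te_j\}$, and by (8) the $j$th diagonal entry vanishes there. If this line contains a point of $K$ with $L_{jj}\le0$, then $L+\nabla^2_{xx}\psi$ is not positive definite at that point. □

**Proof of Corollary 2.1.** Choose $a_i$ and $t_i$ with $\ddot f_i(a_i)>0$ and $\ddot f_i(t_i)=0$. Let $x^j$ be obtained from $a$ by replacing $a_j$ with $t_j$, and let $K=\{x^1,\dots,x^n\}$.

The matrix $\nabla^2f(x^j)$ is positive semidefinite, its null space is spanned by $e_j$, and $Ae_j\ne0$. Hence $x^j$ is a nondegenerate local minimum of (4) for $u=\nabla f(x^j)$ and $b=Ax^j$. Proposition 2.4 gives the lower bound $n$, which is attained by (3). For the last assertion, use (6) with $T(x)=Ax$. □

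## 4. Examples and Sharpness of the Bounds

In all the examples, $L=\nabla^2f$.

**Linear and Separable Terms.** The first two examples compare general terms with the two natural restricted classes.

**Example 4.1.** Let $f(x)=\log(1+|x|^2)$, and let $K$ be the ball $|x|\le2$. The Hessian is positive definite on the orthogonal complement of $x$, so $T(x)=|x|^2$ gives $\kappa=1$. On the other hand, every unit vector $z$ is a direction of negative curvature at $x=2z$. A linear map $T$ must therefore be injective, and it needs $n$ variables.

**Example 4.2.** Let $n\ge2$ and $M>4(n-1)$, and consider the problem

$$\text{minimize } \sum_{i=1}^n\log(1+Mx_i^2),\qquad \text{subject to } \sum_{i=1}^nx_i=1.$$

Let $t>1/2$ be the larger root of $t+(n-1)/(Mt)=1$, and put $\alpha=1/(Mt)$ and $q=Mt^2>n-1$. Let $x^j$ have $j$th coordinate $t$ and all other coordinates $\alpha$.

The function $\log(1+Ms^2)$ has the same derivative at $s=t$ and at $s=\alpha$, so $x^j$ is feasible and stationary. Its second derivatives at these two points are $-\beta$ and $q\beta$, where $\beta=2M(q-1)/(q+1)^2>0$. If $\sum_iz_i=0$ and $z\ne0$, then $z_j^2\le(n-1)\sum_{i\ne j}z_i^2$, and so

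$$z'\nabla^2f(x^j)z\ge\beta(q-n+1)\sum_{i\ne j}z_i^2>0.$$

Thus $x^1,\dots,x^n$ are nondegenerate local minima of one and the same problem.

For small $c$, each $x^j$ alone is convexified by the separable term $(y-x_j)^2/2c$. All of them are convexified by the nonseparable term $(y-\sum_ix_i)^2/2c$. By Proposition 2.4 with $a=(\alpha,\dots,\alpha)'$, a separable admissible term convexifying all of them needs $n$ variables.

Some hypothesis on the position of the points is needed in Proposition 2.4. If $\chi_2,\dots,\chi_n$ are smooth functions with disjoint supports, then

$$(1/2c)\Big\{(y_1-x_1)^2+\Big[y_2-\sum_{j\ge2}\chi_j(y_1)x_j\Big]^2\Big\}$$

is separable and admissible. With two variables, it adds curvature to whichever coordinate is selected by the value of $x_1$.

**Sharpness of the Bound $\nu+1$.** We construct a nonsingular Hessian on a convex set that is negative along a closed curve.

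**Example 4.3.** Write $x=(z,w)\in R^2\times R^2$ and $z=re(\theta)$, where $e(\theta)=(\cos\theta,\sin\theta)'$. Let $\chi$ be smooth, with $\chi(r)=0$ for $r\le1/2$ and $\chi(r)=1$ for $r\ge3/4$. Choose a scalar $C>\max(|\ddot\chi|+\dot\chi^2)$ and then an integer $N$ with $N^2>4C$. Define

$$f_0(z,w)=C|z|^2+|w|^2-2\chi(r)\,w'e(N\theta),\qquad K_0=\{|z|\le1,\ |w|\le1\},$$

and put $H=\nabla^2f_0$.

For $r\le1/2$, the matrix $H$ is positive definite. For $r>0$, restrict $f_0$ to the half-hyperplane on which $\theta$ is constant. In the coordinates $(r,w)$, the $w$-block of its Hessian is $2I$, and the Schur complement of this block is

$$2C-2\ddot\chi\,w'e(N\theta)-2\dot\chi^2>0\quad\text{on }K_0.$$

Let $\omega(r)$ be smooth, equal to $1$ near $r=0$ and to $0$ for $r\ge1/2$, and put $\eta=(-z_2,z_1,\omega(r),0)'$. Then $\eta$ vanishes nowhere, and throughout $K_0$ the matrix $H$ is positive definite on the orthogonal complement of $\eta$.

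Consider the closed curve $\gamma(t)=(e(t),e(Nt)/2)$ in $K_0$. Along it, $f_0$ is constant and $\nabla f_0=(2Ce(t),-e(Nt))$. Differentiating $f_0[\gamma(t)]$ twice gives

$$\dot\gamma'H\dot\gamma=-\nabla f_0'\ddot\gamma=2C-N^2/2<0. \tag{11}$$

We now make the Hessian nonsingular. Put $W=\Lambda\eta\eta'+\epsilon I$. For small $\epsilon>0$ and large $\Lambda$, the form $H-W$ is positive definite on the orthogonal complement of $\eta$ and negative at $\eta$, throughout $K_0$. Hence it has three positive eigenvalues and one negative eigenvalue. For $s\in R^4$, let

$$f_1(x,s)=f_0(x)+s'x+\tfrac12s'W(x)^{-1}s,\qquad\text{so that}\qquad \nabla^2f_1(x,0)=\begin{bmatrix}H&I\\ I&W^{-1}\end{bmatrix}.$$

The block $W^{-1}$ is positive definite, and its Schur complement is $H-W$. So $\nabla^2f_1$ has seven positive eigenvalues and one negative eigenvalue on the convex set $K_1=K_0\times\{|s|\le\delta\}$, for some $\delta>0$.

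Finally, given $\nu\ge1$, let $f$ be the sum of $\nu$ copies of $f_1$ in separate variables, and let $K=K_1^\nu$. The Hessian is nonsingular on $K$ with $\nu$ negative eigenvalues. By (11), it is negative definite on the tangent spaces of the $\nu$-dimensional torus formed by the copies of the curve $(\gamma,0)$.

If $\nabla T$ satisfies (5), then $T$ immerses this torus in $R^k$. For $k=\nu$, the image would be both open and compact, which is impossible. Hence $\kappa=\nu+1$, although $\kappa_0=\nu$.

**Sharpness of the Bound $\nu+d$.** In the remaining examples, the obstruction is already present in $\kappa_0$.

**Example 4.4.** Let $\nu,d\ge1$. The variables are a symmetric matrix $X$ of order $d+1$ and vectors $v\in R^{d+1}$, $w\in R^{\nu-1}$. Let

$$f(X,v,w)=\tfrac12(\operatorname{tr}X^2+|v|^2-|w|^2)-v'Xv,\qquad K=\{(pp',0,0)\mid |p|=1\}.$$

The set $K$ is a copy of the projective space $RP^d$. On $K$ the Hessian is block diagonal, with blocks $I$, $I-2pp'$, and $-I$. Its negative eigenspaces form the sum of the canonical line bundle and a trivial bundle of rank $\nu-1$.

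If $B$ satisfies (5), then $B'$ embeds this sum in the trivial bundle of rank $k$. The complement has rank $k-\nu$. Its total Stiefel–Whitney class is $(1+\alpha)^{-1}=1+\alpha+\dots+\alpha^d$, where $\alpha$ generates the mod 2 cohomology of $RP^d$ (Ref. 16, Section 4). Since $\alpha^d\ne0$, we have $k-\nu\ge d$. Together with Proposition 2.3(i), this gives $\kappa=\nu+d$.

**Example 4.5.** Let $n\ge4$ and $d=\lfloor n/2\rfloor-1$. By Whitney's theorem, $RP^{d+1}$ embeds smoothly in $R^n$. Let $M$ be the image of $RP^d\subset RP^{d+1}$, and let $K$ be a closed ball containing $M$. The unit vectors $z$ that are normal to $M$ and tangent to $RP^{d+1}$ form a double cover of $M$. This cover is the sphere $S^d$, with $z\mapsto-z$ as the antipodal map.

In a tubular neighborhood of $M$, let $\pi(x)$ be the nearest point of $M$, and let $\ell(x)=z'[x-\pi(x)]$, where $z$ is one of the two unit vectors at $\pi(x)$. The function $\ell$ is defined up to sign. Let $g$ be smooth, even, and compactly supported, with $\ddot g(0)=-2$. Let $\chi$ be smooth, compactly supported in the tubular neighborhood, and equal to $1$ near $M$. Then

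$$f(x)=\tfrac12|x|^2+\epsilon^2\chi(x)\,g[\ell(x)/\epsilon]$$

is a well-defined smooth function on $R^n$, and uniformly in $x$,

$$\nabla^2f=I+\chi\,\ddot g(\ell/\epsilon)\nabla\ell\nabla\ell'+O(\epsilon).$$

For small $\epsilon$, the Hessian is positive definite on the orthogonal complement of $\nabla\ell$, so it has at most one nonpositive eigenvalue. On $M$ we have $\nabla\ell=z$, and hence $z'\nabla^2f\,z<0$.

If $B$ satisfies (5), then $B'z$ defines an odd map from $S^d$ to $R^k$ without zeros. By the Borsuk–Ulam theorem, $k\ge d+1$. Thus $\nu=1$ and $\kappa\ge\lfloor n/2\rfloor$.

## 5. Appendix: Ample Conditions on Gradients

**Definition 5.1.** Let $U\subset R^n$ be open. An open set $\mathcal R\subset U\times R^{n\times k}$ is *ample* if, for every $x\in U$, every $B\in R^{n\times k}$, and every nonzero $\eta\in R^n$, each path component of

$$\Omega=\{w\in R^k\mid (x,B+\eta w')\in\mathcal R\} \tag{12}$$

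has convex hull $R^k$. The set $\Omega$ is allowed to be empty.

We use the following case of Gromov's theorem (Ref. 9, Section 2.4; Ref. 10, Chapter 18). *If $\mathcal R$ is open and ample and contains the graph of a continuous map $U\to R^{n\times k}$, then there is a continuously differentiable $T:U\to R^k$ with $[x,\nabla T(x)]\in\mathcal R$ for all $x\in U$.*

**Proposition 5.1.** Suppose that $L(x)$ has at most $\nu$ nonpositive eigenvalues for each $x\in U$, and that $k\ge\nu+1$. Then the set $\mathcal R$ of pairs $(x,B)$ satisfying (5) is ample.

**Proof.** Fix $x$, $B$, and $\eta$, and write $L=L(x)$. A vector $w$ belongs to the open set (12) iff $L$ is positive definite on

$$N_w=\{z\mid B'z+(\eta'z)w=0\}.$$

Every $N_w$ contains $N=\{z\mid B'z=0,\ \eta'z=0\}$. If $L$ is not positive definite on $N$, then $\Omega$ is empty.

Otherwise $R^n=N\oplus V$, where $V$ is the $L$-orthogonal complement of $N$. In this case $w\in\Omega$ iff $L$ is positive definite on $N_w\cap V$.

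The map $z\mapsto(-B'z,\eta'z)$ carries $V$ isomorphically onto a subspace $W\subset R^{k+1}$. Let $q$ be the quadratic form on $W$ corresponding to $z'Lz$. It is positive definite on a subspace of dimension at least $\dim W-\nu$. Since $\eta\ne0$, the last coordinate does not vanish identically on $W$. Therefore

$$E=\{w\mid (w,1)\in W\}$$

is an affine subspace of dimension $\dim W-1$. The image of $N_w\cap V$ is the intersection of $W$ with the line spanned by $(w,1)$. Hence

$$\Omega=(R^k\setminus E)\cup\{w\in E\mid q(w,1)>0\}.$$

We show that $\Omega$ is path connected and has convex hull $R^k$. There are three cases.

(a) Let $\dim W\le k-1$. Then $E$ has codimension at least two, so $R^k\setminus E$ is path connected and dense, and its convex hull is $R^k$. The same is true of the larger open set $\Omega$.

(b) Let $\dim W=k$. Then $E$ is a hyperplane. Since $k>\nu$, the open cone $\{q>0\}$ in $W$ is nonempty, so it contains a vector with nonzero last coordinate. Rescaling this vector shows that $\Omega$ meets $E$. Thus $\Omega$ contains both open half-spaces and a point joining them, and the assertion follows.

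(c) Let $W=R^{k+1}$. Then $q$ is positive definite on a subspace of dimension at least two, so there is a vector $v\in R^k$ with $q(v,0)>0$. For each $w$, the function

$$t\mapsto q(w+tv,1) \tag{13}$$

is a strictly convex quadratic. It is positive for large $|t|$, uniformly for $w$ in bounded sets. In particular, every $w$ is the midpoint of two points of $\Omega$, so the convex hull of $\Omega$ is $R^k$.

The $q$-orthogonal complement of $(v,0)$ is a hyperplane on which $q$ still takes positive values. It differs from the hyperplane on which the last coordinate vanishes, because it does not contain $(v,0)$. It therefore contains a vector $(w_0,1)$ with $q(w_0,1)>0$. By orthogonality, the entire line $\{w_0+tv\}$ lies in $\Omega$.

Now let $w\in\Omega$. The convex function (13) is nondecreasing along one of the two half-lines issuing from $t=0$, so the corresponding half-line of points $w+tv$ lies in $\Omega$. For $t$ far enough along it, the segment from $w+tv$ to $w_0+tv$ also lies in $\Omega$. Hence $w$ is joined to $w_0$ within $\Omega$. □

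The hypothesis $k\ge\nu+1$ cannot be weakened to $k\ge\nu$, since Gromov's theorem would then contradict Example 4.3.

## References

1. BERTSEKAS, D. P., *Convexification Procedures and Decomposition Methods for Nonconvex Optimization Problems*, Journal of Optimization Theory and Applications, Vol. 29, pp. 169–197, 1979.
2. DEBREU, G., *Definite and Semidefinite Quadratic Forms*, Econometrica, Vol. 20, pp. 295–300, 1952.
3. TANIKAWA, A., and MUKAI, H., *A New Technique for Nonconvex Primal–Dual Decomposition of a Large-Scale Separable Optimization Problem*, IEEE Transactions on Automatic Control, Vol. AC-30, pp. 133–143, 1985.
4. TATJEWSKI, P., *New Dual-Type Decomposition Algorithm for Nonconvex Separable Optimization Problems*, Automatica, Vol. 25, pp. 233–242, 1989.
5. ROCKAFELLAR, R. T., *Progressive Decoupling of Linkages in Optimization and Variational Inequalities with Elicitable Convexity or Monotonicity*, Set-Valued and Variational Analysis, Vol. 27, pp. 863–893, 2019.
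6. BERTSEKAS, D. P., and TSENG, P., *Partial Proximal Minimization Algorithms for Convex Programming*, SIAM Journal on Optimization, Vol. 4, pp. 551–572, 1994.
7. VAVASIS, S. A., *Approximation Algorithms for Indefinite Quadratic Programming*, Mathematical Programming, Vol. 57, pp. 279–311, 1992.
8. KONNO, H., THACH, P. T., and TUY, H., *Optimization on Low Rank Nonconvex Structures*, Kluwer Academic Publishers, Dordrecht, Netherlands, 1997.
9. GROMOV, M., *Partial Differential Relations*, Springer-Verlag, Berlin, Germany, 1986.
10. ELIASHBERG, Y., and MISHACHEV, N., *Introduction to the h-Principle*, American Mathematical Society, Providence, Rhode Island, 2002.
11. HAWKING, S. W., *The Existence of Cosmic Time Functions*, Proceedings of the Royal Society of London, Series A, Vol. 308, pp. 433–435, 1969.
12. BERNAL, A. N., and SÁNCHEZ, M., *Smoothness of Time Functions and the Metric Splitting of Globally Hyperbolic Spacetimes*, Communications in Mathematical Physics, Vol. 257, pp. 43–50, 2005.
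13. GIBBONS, G. W., and ISHIBASHI, A., *Convex Functions and Spacetime Geometry*, arXiv:gr-qc/0011055, 2000.
14. NARDMANN, M., *Nonexistence of Spacelike Foliations and the Dominant Energy Condition in Lorentzian Geometry*, arXiv Preprint, 2007.
15. ABELSON, H., *Lower Bounds on Information Transfer in Distributed Computations*, Journal of the Association for Computing Machinery, Vol. 27, pp. 384–392, 1980.
16. MILNOR, J. W., and STASHEFF, J. D., *Characteristic Classes*, Princeton University Press, Princeton, New Jersey, 1974.
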